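# Minimum concave cost flows in grid networks with many echelons: the depth of the capacitated arcs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimum concave cost flow problem over a grid with $L$ echelons and $T$ periods (CFG), with all sources and sinks on the boundary. Ahmed, He, Li and Nemhauser solved it in polynomial time when $L$ and the number of capacity values are both fixed. We replace the bound on $L$ by a weaker condition on where the capacities are. Our algorithm is polynomial in both $L$ and $T$ if all but $O(1)$ capacitated arcs lie within constant distance of the boundary and the interior arcs have $O(1)$ capacity values. Boundary arcs may have arbitrary capacities, and the grid may be replaced by any connected plane network. In contrast, a single layer of unit capacities in the middle of the grid makes CFG strongly NP-hard for general $L$, even with one source, one sink and fixed-charge costs. Finally, among classes of capacity layouts closed under deleting echelons and periods, our condition characterizes the polynomially solvable ones unless P = NP.

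## 1 Introduction

We study how the location of capacities affects the minimum concave cost flow problem over a grid (CFG). Write $[n]=\{1,\dots,n\}$. The grid $G=(V,A)$ has a node $v_{l,t}$ for each *echelon* $l\in[L]$ and *period* $t\in[T]$. Its arcs are the *forward arcs* $(v_{l,t},v_{l,t+1})$ and the *downward arcs* $(v_{l,t},v_{l+1,t})$. The downward arcs between two consecutive echelons form a *layer*. Given supplies $b(v)$ and capacities $U_a\in[0,\infty]$, the problem is

$$
\min \sum_{a\in A}c_a(x_a)\quad\text{s.t.}\quad \sum_{a\in\delta^+(v)}x_a-\sum_{a\in\delta^-(v)}x_a=b(v)\ \ (v\in V),\qquad 0\le x_a\le U_a\ \ (a\in A). \tag{1}
$$

An arc is *capacitated* if $U_a<\infty$. Each $c_a$ is nonnegative and concave on $\{x\in\mathbb R:0\le x\le U_a\}$ and is accessed through a value oracle. Running times count arithmetic operations, comparisons and oracle queries. Instances are assumed feasible.

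Problem (1) makes sense on any connected plane digraph, and so does our parameter. The *depth* of an arc is one plus the distance, in the dual graph, from the outer face to the nearest face incident with the arc. Arcs of depth 1 are *boundary arcs*, and the others are *interior arcs*. In the grid, the forward arc and the downward arc with tail $v_{l,t}$ have depths

$$
1+\min\{l-1,\,L-l,\,t,\,T-t\}\qquad\text{and}\qquad 1+\min\{l,\,L-l,\,t-1,\,T-t\}. \tag{2}
$$

Ahmed, He, Li and Nemhauser [1, Theorem 3.1] proved that CFG is polynomially solvable with fixed $L$, one echelon of sources, one echelon of sinks and $O(1)$ capacity values. As they observe, these two echelons can be taken to be the first and the last. They left the case of general $L$ open, also in the journal version [2]. Table 1 compares what was known with what we prove.

**Table 1:** Complexity of CFG with sources in the first echelon, sinks in the last echelon and $O(1)$ capacity values

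| Capacitated arcs | Fixed $L$ | General $L$ |
|---|---|---|
| None | P | P [6] |
| The first layer (one value, one source) | P [13] | P [10] |
| All but $O(1)$ of bounded depth | P [1] | **P (new)** |
| One layer, of any depth | P [1] | **strongly NP-hard (new)** |

The motivation comes from serial supply chains. The first layer models production, later layers model transportation, and forward arcs model storage. With a stationary production capacity and no other capacity, van Hoesel et al. [13] obtained a polynomial algorithm for fixed $L$, and Hwang, Ahn and Kaminsky [10] obtained one for general $L$. The theorem of [1] permits capacities everywhere, but its exponent grows with $L$. For general concave costs, these results thus cover either a short chain or a chain capacitated only at its first stage.

This paper has three results. In all of them the sources and sinks lie on the boundary.

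1. Suppose the interior arcs have $K$ distinct finite capacities, and at most $q$ capacitated arcs have depth greater than $d\ge1$. Then CFG can be solved in $(LT)^{O((K+1)(d+q))}$ time (Theorem 3.1). For example, a chain of any length can have stationary capacities at its first few and last few stages. This contains the theorem of [1] and the polynomial solvability result of [10].
2. One capacitated layer already makes CFG strongly NP-hard for general $L$. Under the Exponential Time Hypothesis (ETH), the exponent above cannot be made $o(d)$, even for $K=1$ and $q=0$ (Theorem 3.3). So the tractability of the model of [10] depends on its capacitated stage being near an end of the chain. In particular, the open case of [1, 2] is NP-hard.
3. For classes of capacity layouts closed under deleting echelons and periods, every class not covered by Theorem 3.1 is NP-hard (Theorem 4.1).

We next describe related work and the ideas we borrow. Erickson, Monma and Veinott [6] introduced the send-and-split method, which is polynomial on uncapacitated planar networks whose sources and sinks lie on a fixed number of faces. Our dynamic program (DP) uses their two operations. What we add is a way to cut the capacitated arcs so that all their ends lie on one face, while only $d$ unknown flow values must be remembered at any point of that face. We count these values by a dual form of the extreme flow argument of [1], which goes back to Florian and Klein [7], using face potentials as in Hassin [8]. Our main reduction starts from the standard encoding of Clique by Marx's Grid Tiling problem; see [4, Chapter 14].

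Demands at intermediate echelons are treated in [1, 9, 14]. With capacities they cause NP-hardness already for $L=3$ [1, Theorem 3.3], so our assumption on sources and sinks cannot simply be dropped. Hwang, van den Heuvel and Wagelmans [11] study serial chains with a storage bound at one level, under further assumptions on the costs. For single-level lot-sizing, Mehiri, Absi and Suzanne [12] replace the number of capacity values by a measure of their additive structure.

Section 2 develops the DP. Section 3 proves the main theorem and the hardness of one capacitated layer. Section 4 classifies capacity layouts, and Section 5 concludes.

## 2 The DP formulation on a cut network

In this section $G=(V,A)$ is a connected plane digraph with $n$ arcs and no loops. All sources and sinks are *boundary nodes*, that is, nodes on the outer face. We fix $d\ge1$, call a capacitated arc *deep* if its depth exceeds $d$, and let $q$ be the number of deep arcs.

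The cost of an uncapacitated arc is nonnegative and concave on $[0,\infty)$, hence nondecreasing. After subtracting a constant it vanishes at 0 and is subadditive. Every feasible flow is a convex combination of extreme flows plus a nonnegative circulation on uncapacitated arcs, so some extreme flow is optimal. An arc is *free* if $0<x_a<U_a$. The free arcs of an extreme flow form a forest when directions are ignored.

The boundary arcs form a connected subgraph. We can therefore fix a vector $x^0\in\mathbb R^A$, possibly with negative entries, that satisfies the balance equations and vanishes on interior arcs. For any feasible $x$, the difference $x-x^0$ is a circulation. Hence there is a unique *potential* $\pi$ on the faces, zero on the outer face, such that

$$
x_a=x^0_a+\pi(\mathrm{left}(a))-\pi(\mathrm{right}(a))\qquad(a\in A). \tag{3}
$$

**Proposition 2.1.** *Suppose we are given a set $P$ of at most $M$ numbers that contains all face potentials of all extreme flows. Then (1) can be solved in $O(9^q n^4M^{3d+2q})$ time.*

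We first describe the algorithm and then prove the proposition through two lemmas.

**The cut network.** Choose a point in every face, and call the point in the outer face the root. Draw a tree $\Gamma$ in the plane from the following curves.

- For each face at dual distance $1,\dots,d-1$ from the outer face, draw a curve to its point from the point of its parent in a breadth-first search tree of the dual. This curve crosses one arc.
- For each capacitated arc of depth at most $d$ that is not yet crossed, start at the point of an incident face at distance at most $d-1$, cross the arc, and stop immediately.
- For each boundary node, draw a curve to it from the root within the outer face.

The curves can be drawn to meet only at the chosen points. No arc is crossed twice, and a capacitated arc is crossed if and only if it is not deep. Every path of $\Gamma$ from the root crosses at most $d$ arcs.

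Thicken $\Gamma$ to a closed disc $\Delta$ that meets $G$ only in a short segment of each crossed arc and in the boundary nodes, with these nodes lying on the circle $\partial\Delta$. For a crossed arc $a=(u,v)$, remove its segment and call the ends $a^-$ and $a^+$. This leaves arcs $(u,a^-)$ and $(a^+,v)$, which we make uncapacitated and give zero cost. Delete the deep arcs as well. The resulting network $G'$ is uncapacitated. On the sphere, it lies in the closed disc complementary to $\Delta$.

The boundary nodes and the nodes $a^\pm$ are the *ports*. Number them $p_1,\dots,p_m$ along $\partial\Delta$, starting beside the root. Then $1\le m\le3n+1$. For $0\le g\le m$, let $O_g$ be the set of crossed arcs $a$ with exactly one of $a^-,a^+$ among $p_1,\dots,p_g$. A walk around $\partial\Delta$ is a depth-first tour of $\Gamma$. Thus $O_g$ is the set of arcs crossed by some path of $\Gamma$ from the root, and $O_0=O_m=\emptyset$.

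**The DP.** It has the following elements.

1. *Deep arcs.* By (3), a deep arc takes at most $M^2$ values over all extreme flows. We run the DP once for each of the at most $M^{2q}$ combinations of candidate values that respect the bounds. A deep arc with value $\xi$ is represented by two *tokens*: one at its tail with supply $-\xi$, and one at its head with supply $\xi$. Let $Q$ be the set of the $2q$ tokens.

2. *States.* The path defining $O_g$ enters at most $d$ faces. Assign potentials from $P$ to them in all possible ways, and compute the flows on $O_g$ by (3). Let $S_g$ be the set of resulting vectors that respect the bounds. Then $|S_g|\le M^d$, and $S_g$ contains the restriction of every extreme flow to $O_g$. The sets $S_0$ and $S_m$ contain only the empty vector.

3. *Steps.* A step at $p_g$ is a pair $(s,s')\in S_{g-1}\times S_g$ that agrees on $O_{g-1}\cap O_g$. If $p_g$ is a boundary node, the step gives it supply $b(p_g)$ and costs nothing. Otherwise $p_g=a^\pm$, and exactly one of $s,s'$ assigns a value $\xi$ to $a$. The step then gives $p_g$ supply $\pm\xi$. It costs $c_a(\xi)$ if $p_g$ is the earlier port of $a$, and nothing otherwise. A *run* from $(i,s)$ to $(j,s')$ is a sequence $s=s_i,\dots,s_j=s'$ in which each $(s_{g-1},s_g)$ is a step at $p_g$.

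4. *Subproblems.* A subproblem is a tuple $\sigma=(i,s,j,s',Y)$ with $0\le i\le j\le m$, $s\in S_i$, $s'\in S_j$ and $Y\subseteq Q$. We require that $s=s'$ if $i=j$, and that its *size* $j-i+|Y|$ is positive. Its *excess* $e(\sigma)$ is the total supply of $p_{i+1},\dots,p_j$ and $Y$. This does not depend on the run. Indeed, an arc with both ports in the range contributes zero, and the value of an arc with one port in the range is recorded in $s$ or in $s'$.

5. *Recursion.* We compute numbers $D_0(\sigma,v)$ and $D(\sigma,v)$ for the nodes $v$ of $G'$, in order of increasing size. For size one, $D_0(\sigma,v)$ is the cost of the step if $Y=\emptyset$, $v=p_j$ and $(s,s')$ is a step. It is 0 if $Y$ is one token located at $v$, and $\infty$ in all other cases. For larger sizes,
$$
D_0(\sigma,v)=\min\big\{D((i,s,g,s'',Y'),v)+D((g,s'',j,s',Y\setminus Y'),v)\big\}, \tag{4}
$$
over all $g$, $s''$ and $Y'\subseteq Y$ for which both tuples are subproblems. For all sizes,
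$$
D(\sigma,v)=\min_u\big\{D_0(\sigma,u)+\mathrm{dist}_{e(\sigma)}(u,v)\big\}. \tag{5}
$$
For $e>0$, $\mathrm{dist}_e(u,v)$ is the length of a shortest directed path from $u$ to $v$ in $G'$ with arc lengths $c_a(e)$. We set $\mathrm{dist}_{-e}(u,v)=\mathrm{dist}_e(v,u)$ and $\mathrm{dist}_0=0$.

The output is $D(\sigma^*,p_m)$, where $\sigma^*$ is the subproblem with $i=0$, $j=m$ and $Y=Q$. Note that $e(\sigma^*)=0$.

**Lemma 2.2.** *If $D(\sigma^*,p_m)$ is finite, backtracking gives a feasible flow of (1) of at most this cost.*

*Proof.* We claim that each finite $D_0(\sigma,v)$ or $D(\sigma,v)$ has a witness. A witness consists of a run from $(i,s)$ to $(j,s')$ and a nonnegative flow on $G'$. The flow meets the supplies of $p_{i+1},\dots,p_j$ and $Y$, together with an additional supply $-e(\sigma)$ at $v$. The costs of the steps and of the flow sum to at most the DP value.

For $D_0$ and size one, take the zero flow. In (4), concatenate the runs and add the flows. In (5), add $|e(\sigma)|$ units along the shortest path, or nothing if $e(\sigma)=0$. Adding flows is harmless because $G'$ is uncapacitated and its costs are subadditive. This proves the claim by induction.

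For $\sigma^*$, the run gives each crossed arc $a=(u,v)$ one value $\xi\in[0,U_a]$ and pays $c_a(\xi)$ exactly once. The nodes $a^\pm$ have degree one in $G'$, so both $(u,a^-)$ and $(a^+,v)$ carry $\xi$. Restoring the crossed arcs and the deep arcs gives a feasible flow in $G$. Here and below, the constant cost of the deep arcs is left out of the cost of a flow. It is added back when different choices in item 1 are compared. ∎

**Lemma 2.3.** *Let $x$ be an extreme flow, and give the deep arcs their values in $x$. Then $D(\sigma^*,p_m)$ is at most the cost of $x$.*

*Proof.* The restrictions $s_g$ of $x$ to $O_g$ form a run. Let $y$ be the flow that $x$ induces on $G'$. Each arc in the support of $y$ either is free in $x$ or has an end of degree one in $G'$. So the support is a forest.

Add to $G'$, as undirected edges carrying no flow, the deep arcs and the pieces of $\partial\Delta$ between consecutive ports. This gives a connected graph drawn in a disc, with the ports in order on the rim. Extend the support of $y$ to a spanning tree $\tau$ of this graph, rooted at $p_m$. Let $\tau_v$ be the subtree rooted at $v$.

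The ports in $\tau_v$ are consecutive. This is clear for the root. For any other $v$, a failure would give $g_1<g_2<g_3<m$ with $p_{g_1},p_{g_3}$ in $\tau_v$ and $p_{g_2},p_m$ outside it. Both $\tau_v$ and the rest of $\tau$ are connected. We would obtain two disjoint paths in a disc joining alternating points of its rim, which is impossible by the Jordan curve theorem.

If $\tau_v$ contains a port or a token, put $\sigma_v=(i,s_i,j,s_j,Y)$, where $p_{i+1},\dots,p_j$ are its ports and $Y$ is its set of tokens. If it has no port, any $i=j$ may be used. We show by induction, for every such choice, that $D(\sigma_v,v)$ is at most the cost of $y$ on $\tau_v$ plus the cost of the steps at the ports of $\tau_v$.

Let $w$ be a child of $v$ for which $\sigma_w$ is defined. Only the tree edge $wv$ can carry flow into or out of $\tau_w$. If $e(\sigma_w)\ne0$, this edge is therefore an arc of $G'$ that carries $|e(\sigma_w)|$ in the direction required by (5). If $e(\sigma_w)=0$, the distance in (5) is zero. In either case, the triangle inequality shows that $D(\sigma_w,v)$ is at most $D(\sigma_w,w)$ plus the cost of $y$ on that edge.

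The port intervals of the children, together with $v$ itself if it is a port, partition the port interval of $\tau_v$. Combine them from left to right at $v$ by (4). Then use (4) to attach, at the left end, the tokens located at $v$ and the children that have tokens but no ports. This proves the bound for $v$. The case $v=p_m$ is the lemma. ∎

*Proof of Proposition 2.1.* By the two lemmas, the cheapest of the flows found is optimal. For one choice in item 1, recursion (4) has $O(m^3M^{3d}3^{2q}n)$ terms in total. There are $O(m^2M^{2d}2^{2q})$ subproblems, and for each of them (5) takes $O(n^2)$ time by Dijkstra's algorithm. Since $m=O(n)$, multiplying by $M^{2q}$ gives the bound. ∎

## 3 CFG with an arbitrary number of echelons

### 3.1 Polynomially solvable cases

**Theorem 3.1.** *Let $G$ be a grid, or any connected loopless plane digraph, with $n$ arcs and with all sources and sinks on the outer face. Suppose the interior arcs have at most $K$ distinct finite capacities, and at most $q$ capacitated arcs have depth greater than $d\ge1$. Boundary arcs may have arbitrary capacities. Then (1) can be solved in time*
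$$
O\big(9^q\,n^4\,(2n+1)^{(K+1)(3d+2q)}\big).
$$

*Proof.* By Proposition 2.1, it suffices to construct a set $P$ of size at most $(2n+1)^{K+1}$. Let $U^1,\dots,U^K$ be the finite interior capacities. Let $x$ be an extreme flow with potential $\pi$.

The free arcs contain no cycle, so their dual edges contain no cut of the dual graph. Hence every bounded face $f$ is reached from the outer face by a simple dual path that crosses only arcs with $x_a\in\{0,U_a\}$. The first arc $a$ crossed by this path is a boundary arc. The path never returns to the outer face, so all later arcs are interior, and $x^0$ vanishes on them. Summing (3) along the path gives
$$
\pi(f)=\varepsilon_a(x_a-x_a^0)+\sum_{i=1}^K m_iU^i,\qquad m_i\in\mathbb Z,\quad |m_i|\le n,
$$
where the sign $\varepsilon_a$ depends only on which side of $a$ is the outer face. There are at most $2n$ choices of $(a,x_a)$. Let $P$ consist of 0 and all these numbers. Then $|P|\le1+2n(2n+1)^K\le(2n+1)^{K+1}$. ∎

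**Corollary 3.2.** *Fix $d$ and $K$. Suppose all sources and sinks lie on the boundary, the interior arcs have at most $K$ distinct finite capacities, and every capacitated arc has an end in the first $d$ or the last $d$ echelons. Then CFG can be solved in time polynomial in $L$ and $T$.*

*Proof.* By (2), every capacitated arc has depth at most $d+1$. ∎

For fixed $L$ this gives [1, Theorem 3.1]. For $L=2$ all forward arcs are boundary arcs, so it also gives the case of arbitrary storage bounds in [1, Proposition 3.2].

Every arc of the grid has depth at most $\lfloor L/2\rfloor+1$. For fixed $L$ and $K$, our exponent of $T$ is therefore $3(K+1)(\lfloor L/2\rfloor+1)+4$. For all $L\ge3$ and $K\ge1$ this is smaller than the exponent $4(K+1)(L-1)+1$ in [2, Theorem 3.1].

The costs in [2] are concave functions on $\mathbb R$ of either sign. On the grid this case reduces to ours. No arc carries more than the total supply $B$, and $\sum_a x_a$ is constant because every arc increases $l+t$ by one. We may thus add a common linear term that makes all costs nondecreasing on $[0,B]$, subtract their values at 0, and extend them as constants beyond $B$.

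### 3.2 NP-hard cases

One might hope to bound the number of capacitated layers instead of their depth. The next theorem rules this out. A *fixed-charge cost* equals 0 at $x=0$ and $\alpha+\beta x$ for $x>0$, where $\alpha,\beta\ge0$.

**Theorem 3.3.** *For general $L$, CFG is strongly NP-hard even if $v_{1,1}$ is the only source, $v_{L,T}$ is the only sink, all costs are fixed-charge costs, the arcs of one layer have capacity 1, and all other arcs are uncapacitated. Under ETH, these instances cannot be solved in time $f(d)\,\ell^{o(d)}$ for any computable $f$, where $\ell$ is the input length and $d$ is the largest depth of a capacitated arc.*

We reduce from Clique, which asks whether a graph on $[N]$ has a clique of size $k\le N$. Clique is NP-hard, and under ETH it has no $f(k)N^{o(k)}$ algorithm for any computable $f$ [3, 4]. Each unit of flow meets only one capacity, so the reduction must transmit information through the costs. We do this by way of an intermediate problem.

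A *register problem* has variables $X_1,\dots,X_{2r}\in\{0,\dots,R\}$ with a prescribed sum $F$. The sets $\{2p-1,2p\}$ are called *pairs*. For an interval $I\subseteq[2r]$, write $X(I)=\sum_{j\in I}X_j$. The objective is

$$
\Psi(X)=\sum_{j=1}^{2r}u_j(X_j)+\sum_{p=1}^r\gamma_p(X_{2p})\,(X_{2p-1}+X_{2p})+\sum_{I\in\mathcal I^+}\phi^+_I(X(I))+\sum_{I\in\mathcal I^-}\phi^-_I(X(I)). \tag{6}
$$

All functions are integer valued and given by tables. The $u_j$ and $\gamma_p$ are arbitrary, and the $\phi^\pm_I$ are concave on $\{0,\dots,F\}$. Each of the interval families $\mathcal I^+$ and $\mathcal I^-$ is *laminar*: any two of its members are nested or disjoint. Every member of $\mathcal I^-$ is a union of pairs. The *height* is the largest number of members in a chain of nested intervals of one family.

**Lemma 3.4.** *From a Clique instance one can construct in polynomial time a register problem of height at most $k+1$, with all numbers polynomially bounded in $N$, such that:*

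1. *if there is a $k$-clique, then $\Psi(X)=0$ for some feasible $X$ with all entries positive;*
2. *if $\Psi(X)\le0$ for some feasible $X$, then there is a $k$-clique.*

*Proof.* Take a $k\times k$ array of cells. A *label* for cell $(i,j)$ is a vector $(h,z)$ with $z=(-1)^iw$ and $h,w\in[N]$, where $h=w$ if $i=j$, and $hw$ is an edge if $i\ne j$. A labeling is *consistent* if horizontal neighbors have the same $h$ and vertical neighbors have $z+z'=0$. In a consistent labeling, $h$ is constant in each row and $w$ is constant in each column. The diagonal cells identify these constants, and the other cells make them pairwise adjacent. Conversely, a $k$-clique gives a consistent labeling.

Let $C=12N^2$, $R=2C$ and $F=8Ck^2$. List the cells row by row, odd rows from left to right and even rows from right to left. Give each cell eight consecutive variables, at *positions* $1,\dots,8$. With $o=4Nh+z$, encode the label $(h,z)$ by the *word*
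$$
(C+2o+z,\ \ C-o,\ \ C-o,\ \ C+o,\ \ C+o,\ \ C-2o,\ \ C-2o,\ \ C+2o-z).
$$
All entries lie in $[R]$. Since $|z|\le N$, words have the following properties.

- (W1) Each entry in an even position determines the label.
- (W2) The first three, six and eight entries sum to $3C+z$, $6C+z$ and $8C$, respectively.
- (W3) With $\theta_g=C+8Ng+4N$, the first and last entries lie strictly between $\theta_{h-1}$ and $\theta_h$.

We introduce three kinds of *local penalties*, each on two consecutive variables $X,X'$.

(a) Let $X,X'$ form a pair. If a word of the cell has the value $X'$ in the corresponding even position, let $\beta(X')$ be the preceding entry of that word and put $\chi(X')=0$. This is well defined by (W1). Otherwise put $\beta(X')=0$ and $\chi(X')=1$. The penalty is
$$
(X-\beta(X'))^2+\chi(X').
$$
It equals $-2\beta(X')(X+X')$ plus functions of single variables, so it has the form allowed in (6).

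(b) For positions $(2,3)$, $(4,5)$ and $(6,7)$ of each cell, the penalty is
$$
(X-X')^2=2X^2+2X'^2-(X+X')^2.
$$

(c) For position 8 of a cell and position 1 of the next cell, if both cells are in the same row, the penalty is
$$
\sum_{g=1}^{N-1}\big(|X-\theta_g|+|X'-\theta_g|-|X+X'-2\theta_g|\big).
$$
It is nonnegative, and it vanishes exactly when no $\theta_g$ with $g\in[N-1]$ lies strictly between $X$ and $X'$.

In (b) and (c), the only term that involves both variables is concave in $X+X'$. We put these two-element intervals in $\mathcal I^+$.

All local penalties are nonnegative integers. Penalties (a) and (b) vanish on a cell exactly when it holds one of its words. To see this, start at position 8, which selects a word, and move left using (a), (b) and (W1) in turn. When the cells hold words, (W3) shows that the penalties (c) vanish exactly when horizontal neighbors have the same $h$.

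Now take two vertical neighbors, in rows $i$ and $i+1$. If $i$ is odd, let $I$ run from position 4 of the first cell to position 3 of the second, and put $I$ in $\mathcal I^+$. If $i$ is even, let $I$ run from position 7 of the first cell to position 6 of the second, and put $I$ in $\mathcal I^-$. Regard $z$ and $z'$ as functions of the eighth variables of the two cells, using (W1), with value 0 at entries that belong to no word of the cell. The *vertical term* is
$$
2z^2+2z'^2-(X(I)-C|I|)^2.
$$
It has the form allowed in (6), and it is at least $-F^2$ for every feasible $X$. If all cells hold words, then (W2) gives $X(I)-C|I|=z'-z$, so the term equals $(z+z')^2$.

Let $\Psi$ be the sum of the vertical terms plus $k^2F^2+1$ times the sum of the local penalties. If $\Psi(X)\le0$, all local penalties vanish, and then all $(z+z')^2$ vanish. So $X$ encodes a consistent labeling. Conversely, the words of a consistent labeling have positive entries with sum $F$ and give $\Psi=0$.

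It remains to check the families. Consecutive rows are listed in opposite directions, so the $k$ intervals between rows $i$ and $i+1$ are nested. Intervals for different $i$ of the same parity are disjoint. The two-element intervals are pairwise disjoint, and none contains both positions 3 and 4 of a cell. Hence both families are laminar, and the height is at most $k+1$. Members of $\mathcal I^-$ start at an odd position and end at an even one, so they are unions of pairs. ∎

*Proof of Theorem 3.3.* Take the register problem of Lemma 3.4. We describe a set of *open* arcs and consider only integral flows on them. All other arcs are blocked in the last step. An open arc has zero cost unless we say otherwise.

*Step 1: the network.* Let $H=k+2$, $L=2H+1$ and $T=2rR$. We send $F$ units from $v_{1,1}$ to $v_{L,T}$. Each variable owns $R$ consecutive periods, in order, so intervals of variables are also intervals of periods. Within each pair, name the periods $-R,\dots,-1,1,\dots,R$ from left to right.

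All arcs from echelon $H$ to echelon $H+1$ are open and have capacity 1. Let $X_j$ be the total flow on those in the periods of variable $j$. The one in the period of variable $j$ named $\pm i$ has linear cost with slope $u_j(i)-u_j(i-1)$.

Let $\mathcal P^+_1=\mathcal P_1^-=\{[2r]\}$. For $2\le l\le H$, take the members of $\mathcal I^\pm$ that have exactly $l-2$ proper supersets in their family. Complete them to a partition $\mathcal P^\pm_l$ of $[2r]$, using singletons for $\mathcal P_l^+$ and pairs for $\mathcal P_l^-$. Each partition refines the preceding one, and every member of $\mathcal I^\pm$ is taken for exactly one $l$.

- In echelon $l\le H$, open the forward arcs inside each part of $\mathcal P^+_l$. If $l\ge2$, also open the downward arc entering the first period of each part.
- In echelon $L+1-l$, for $l\le H$, open the forward arcs inside each part of $\mathcal P^-_l$. If $l\ge2$, also open the downward arc leaving the last period of each part.
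- In echelon $H+1$, open the forward arcs inside each pair $p$. Those leaving a period with a negative name have a fixed charge $\Lambda$, to be chosen below. For $i\in[R]$, open the downward arc leaving the period named $i$, and call it *exit $i$*. It has fixed charge $i\Lambda$ and linear cost with slope $\gamma_p(i)$.

By flow balance, the downward arc opened for a part $I$ carries $X(I)$. For each $I\in\mathcal I^\pm$, give its arc the cost $\phi_I^\pm(x)-\phi_I^\pm(0)$.

*Step 2: the charges.* Consider one pair, with values $X,X'$. Let $i$ be the largest index for which the capacitated arc named $-i$ is used, and let $i'$ be the largest for which the one named $i'$ is used. Take 0 if there is none. Then $i\ge X$ and $i'\ge X'$.

There are no exits at negative names, so the forward arcs leaving $-i,\dots,-1$ are all used. If $i'>0$, some exit with index at least $i'$ is used. The pair therefore pays at least $\Lambda(X+X')$ in fixed charges. Equality holds exactly when

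- the capacitated arcs used are $-X,\dots,-1$ and $1,\dots,X'$, and
- exit $X'$ is the only exit used, with no exit used if $X'=0$.

Call a flow *tidy* if equality holds in every pair. A tidy flow costs exactly $\Lambda F+\Psi(X)-\Psi(0)$, where $\Psi(0)$ is expression (6) at the zero vector. Every feasible $X$ with positive entries arises from a tidy flow.

Let $E$ be the sum, over the open arcs, of the largest absolute cost on $\{0,\dots,F\}$ when the charges involving $\Lambda$ are ignored. Set $\Lambda=E+|\Psi(0)|+1$ and $\Theta=\Lambda F-\Psi(0)$. A flow that is not tidy costs at least $\Lambda(F+1)-E>\Theta$. By Lemma 3.4, a flow of cost at most $\Theta$ exists if and only if there is a $k$-clique.

*Step 3: fixed-charge costs.* Each layer carries $F$ units. Add $\lambda x$ to the cost of each open downward arc and $\lambda(L-1)F$ to $\Theta$, with a polynomially bounded integer $\lambda$ that makes these costs nondecreasing. Each such cost $c$ is now concave and nondecreasing on $\{0,\dots,F\}$, with $c(0)=0$. Put $\beta_j=c(j)-c(j-1)$ and $\alpha_j=c(j)-j\beta_j$. These numbers are nonnegative, and
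$$
c(x)=\min_{j\in[F]}(\alpha_j+\beta_jx)\qquad(x\in[F]).
$$
By subadditivity, we may replace the arc by $F$ parallel routes with the fixed-charge costs $(\alpha_j,\beta_j)$.

To fit these routes into a grid, move $v_{l,t}$ to echelon $2l-1$ and period $1+(l-1)F+2(t-1)F$. An open forward arc becomes a path of $2F$ forward arcs, with its cost on the last one. Route $j$ of an open downward arc goes $j-1$ steps forward, one step down at cost $(\alpha_j,\beta_j)$, then $F-j+1$ steps forward and one step down. Paths that start from different original nodes meet only at images of original nodes. The routes of one arc share their last arc, so we impose capacity 1 on the whole layer between echelons $2H$ and $2H+1$, and nowhere else.

Finally, block all remaining arcs of the new grid with the fixed charge $|\Theta|+1$. The data are integral, so an integral optimal flow exists. The optimum is thus at most $\Theta$ exactly when there is a $k$-clique. The grid has $4k+9$ echelons, all sizes and numbers are polynomial in $N$, and $d=2k+5$ by (2). Both assertions follow. ∎

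## 4 CFG with prescribed capacity layouts

We now show that Theorem 3.1 cannot be extended by allowing other arrangements of capacities. A *layout* is a grid with two arc sets $Z'\subseteq Z\subseteq A$. Fix $K\ge1$. An instance *conforms* to the layout if its sources and sinks lie on the boundary, all its capacitated arcs belong to $Z$, and the arcs of $Z\setminus Z'$ have at most $K$ distinct finite capacities. Capacities on $Z'$ are unrestricted.

Record each arc of $Z$ or $Z'$ as a mark on its tail, together with its direction. To *delete* an echelon or a period, remove its nodes and their marks, close the gap, and discard marks that now point out of the grid. A class of layouts is *hereditary* if it is closed under deletions. The setting of [1, Theorem 3.1] corresponds to the hereditary class with $L$ bounded, $Z=A$ and $Z'=\emptyset$.

**Theorem 4.1.** *Fix $K\ge1$ and a hereditary class $\mathcal C$ of layouts. Consider CFG on the instances that conform to a layout of $\mathcal C$. This problem is polynomially solvable if there is a constant $d\ge1$ such that every layout of $\mathcal C$ has*

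1. *at most $d$ arcs in $Z$ of depth greater than $d$, and*
2. *at most $d$ interior arcs in $Z'$.*

*Otherwise it is NP-hard, even with one source, one sink and fixed-charge costs.*

*Proof.* If $d$ exists, apply Theorem 3.1 with $K+d$ capacity values and $q=d$. Otherwise one of the two conditions fails for arbitrarily large $d$.

A *pattern* is a set of arcs of one direction whose tails lie in one echelon, or in one period, or have increasing periods and strictly increasing or strictly decreasing echelons. This gives eight types. For every $s$, any large enough set of arcs contains a pattern of size $s$. Indeed, half of the arcs share a direction. If no echelon or period contains $s$ of their tails, we can greedily select many tails in distinct echelons and periods, and then take a monotone subsequence [5].

Thus one type of pattern occurs with unbounded size among the arcs that violate the failing condition, as $d$ grows. Exchanging echelons and periods preserves depth, and it preserves the form of an instance with its source at the first corner and its sink at the last. We may therefore assume that the tails in this type lie in distinct periods. In both cases below, arcs that we do not mention are blocked by a large fixed charge.

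*Condition 1 fails.* For any $s$, take a pattern of this type with $s$ arcs of $Z$, all of depth greater than $s+1$. By (2), its tails avoid the first $s$ and last $s$ echelons and periods. Keep those echelons and periods and the ones containing the tails, and delete the rest. The resulting layout belongs to $\mathcal C$. Its grid and the positions of the pattern arcs depend only on $s$ and the type. The grid has at most $3s$ echelons and exactly $3s$ periods, with one pattern tail in each of the periods $s+1,\dots,2s$.

Take an instance of Theorem 3.3 with $L_0$ echelons and $T_0$ periods, and let $s=\max\{L_0,2T_0\}$. Copy the part above its capacitated layer into the first echelons, sending period $t$ to period $s+2t-1$. Copy the part below into the last echelons, sending period $t$ to period $s+2t$. Each forward arc becomes a path of two arcs, one of which bears its cost.

Replace the capacitated arc of period $t$ by a directed path within periods $s+2t-1$ and $s+2t$, through the pattern arc whose tail is in period $s+2t-1$. That pattern arc receives the capacity and the cost, and the rest of the path has zero cost. These paths are disjoint. Join the source and the sink to the two corners at zero cost along the first and last echelons. The new instance conforms to the layout and has the same answer as the old one.

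*Condition 2 fails.* We adapt the knapsack reduction of [1, Corollary 3.4]. Given $s$ items with sizes $y_i$ and costs $c_i$, it is NP-hard to find a cheapest subset of total size at least $Y$, where $Y\le\sum_iy_i$.

Take a pattern of $2s+1$ interior arcs of $Z'$ and discard the one with the latest period. Keep the periods and echelons of the remaining tails, the last period and the last echelon. If the arcs are forward arcs, keep the first echelon as well; their tails lie in neither the first nor the last echelon, because they are interior. Delete everything else. Again the grid and the positions of the pattern arcs depend only on $s$ and the type. The tails now lie in periods $1,\dots,2s$.

Give zero cost to the forward arcs of the first and last echelons. For item $i$, join these two echelons by a directed path within periods $2i-1$ and $2i$, through the pattern arc of period $2i-1$. That arc gets capacity $y_i$ and fixed charge $c_i$, and the rest of the path has zero cost. Sending $Y$ units from the first corner to the last at minimum cost is the given knapsack problem. ∎

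## 5 Conclusions

For CFG with sources and sinks on the boundary and $O(1)$ interior capacity values, polynomial solvability does not require a fixed number of echelons. It is enough that all but $O(1)$ capacitated arcs have bounded depth. For hereditary classes of layouts this is also necessary unless P = NP, and one capacitated layer in the middle of the grid is already strongly NP-hard. Since Theorem 3.1 holds for plane digraphs, it applies as well to grids with backward and upward arcs, with depth measured in the enlarged graph.

Under ETH the exponent must grow linearly with the depth, but we have not determined the best constant. We also leave open whether Theorem 3.1 extends to plane networks whose sources and sinks lie on several faces, with depth measured from the nearest of these faces.

## References

[1] S. Ahmed, Q. He, S. Li and G. L. Nemhauser. Minimum concave cost flows in capacitated grid networks. Preprint, Optimization Online.

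[2] S. Ahmed, Q. He, S. Li and G. L. Nemhauser. On the computational complexity of minimum-concave-cost flow in a two-dimensional grid. *SIAM Journal on Optimization*, 26:2059–2079, 2016.

[3] J. Chen, X. Huang, I. A. Kanj and G. Xia. Strong computational lower bounds via parameterized complexity. *Journal of Computer and System Sciences*, 72:1346–1367, 2006.

[4] M. Cygan, F. V. Fomin, Ł. Kowalik, D. Lokshtanov, D. Marx, M. Pilipczuk, M. Pilipczuk and S. Saurabh. *Parameterized Algorithms*. Springer, 2015.

[5] P. Erdős and G. Szekeres. A combinatorial problem in geometry. *Compositio Mathematica*, 2:463–470, 1935.

[6] R. E. Erickson, C. L. Monma and A. F. Veinott, Jr. Send-and-split method for minimum-concave-cost network flows. *Mathematics of Operations Research*, 12:634–664, 1987.

[7] M. Florian and M. Klein. Deterministic production planning with concave costs and capacity constraints. *Management Science*, 18:12–20, 1971.

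[8] R. Hassin. Maximum flow in $(s,t)$ planar networks. *Information Processing Letters*, 13:107, 1981.

[9] Q. He, S. Ahmed and G. L. Nemhauser. Minimum concave cost flow over a grid network. *Mathematical Programming*, 150:79–98, 2015.

[10] H.-C. Hwang, H.-S. Ahn and P. Kaminsky. Basis paths and a polynomial algorithm for the multistage production-capacitated lot-sizing problem. *Operations Research*, 61:469–482, 2013.

[11] H.-C. Hwang, W. van den Heuvel and A. P. M. Wagelmans. Multilevel lot-sizing with inventory bounds. *INFORMS Journal on Computing*, 2023. doi:10.1287/ijoc.2022.0216.

[12] E.-M. Mehiri, N. Absi and E. Suzanne. Grid theory and polynomiality in dynamic lot-sizing. arXiv:2610.03559, 2026.

[13] S. van Hoesel, H. E. Romeijn, D. Romero Morales and A. P. M. Wagelmans. Integrated lot sizing in serial supply chains with production capacities. *Management Science*, 51:1706–1719, 2005.

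[14] M. Zhao and M. Zhang. Multiechelon lot sizing: new complexities and inequalities. *Operations Research*, 2020. doi:10.1287/opre.2019.1867.
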